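# Improving Treatment Effect Estimation in Trials with Individually Biased External Controls: Sample Size Thresholds under a Shared Error Law

Claude

*Autonomous unpublished manuscript*

## Abstract

External controls (ECs) are usually borrowed on the premise that some of them are comparable with the trial controls, or that their bias follows a simple model. We study the case in which every EC has its own unknown additive bias. We assume that both sources share an unknown light-tailed error law, independent of the covariates, and that the biases lie in an interval of length $\ell$ whose location is arbitrary. We ask when an estimator of the average treatment effect can beat the trial-only efficiency bound in mean squared error, uniformly over these biases and over a neighborhood of the trial law.

For normal errors this is impossible. For every other error law it is possible once the number $N$ of ECs is a large enough power of the trial size $n$. We find the exact power when the error is a bounded variable of range $w$ plus optional normal noise, and almost all zeros of its moment generating function are simple. Improvement is then possible if and only if $N\gtrsim n^{1+\lfloor \ell/w\rfloor}$. Our estimators compare the complex zeros of the two empirical moment generating functions and discard no ECs.

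For errors with a density, $N$ proportional to $n$ and uniformly consistent pilot regressions, we give confidence intervals that are asymptotically valid uniformly over the biases. In this regime we obtain the exact minimax risk for finite normal location mixtures and $\ell>0$. For bounded errors with sharp edges and small fixed $\ell$, we recover nearly all of the gain available under exchangeability.

## 1. Introduction

Randomized controlled trials (RCTs) identify treatment effects by design, but their control arms are often small. Registries and earlier studies can supply many more untreated patients. If these external controls (ECs) are exchangeable with the trial controls given covariates, pooling lowers the efficiency bound for the average treatment effect (ATE) (Li et al., 2023).

Exchangeability can fail differently for different patients. Yang, Li, Wu and Yang (2026) therefore work at the individual level. They calibrate the external outcomes, rank the ECs by an influence score, and borrow the subset with the smallest estimated mean squared error (MSE). Their selection guarantee assumes a fixed gap between the MSEs of the candidate subsets. It leaves open whether any procedure can be guaranteed to beat the trial-only estimator when the individual biases are unknown.

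*This article addresses that question without assuming that a single EC is comparable. We seek (a) the number of ECs needed for a guaranteed improvement, and (b) valid inference and the best possible gain when the external pool is proportional in size to the trial.*

We allow each EC an arbitrary additive bias, subject to a bound $\ell$ on the spread of the biases. The bound does not shrink with the sample size, and a shift common to all ECs may have any size. The two sources share an unknown light-tailed error law $F$, and the errors are independent of the covariates.

*For goal (a)*, we use the complex zeros of the moment generating function of $F$. Additive biases cannot move these zeros, whereas sampling error in the trial does move their empirical versions. The ECs thus reveal part of the trial's sampling error. Biases can interfere by placing further zeros on top of those of $F$. When $F$ has a bounded component of range $w$, covering all its zeros once uses up a spread of $w$, and each such layer multiplies the required number of ECs by $n$.

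*For goal (b)*, we use the fact that the ratio of the external and trial moment generating functions has no poles. Its contour integrals therefore vanish, and their empirical versions serve as control variates.

The main contributions, all under the shared error model, are as follows.

- We show that the normal law is the only error law for which no number of ECs gives a uniform improvement (Theorem 1).
- We prove the sharp threshold $N\asymp n^{1+\lfloor\ell/w\rfloor}$ for bounded errors with optional normal noise, provided almost all zeros are simple (Theorem 2).
- For errors with a density, $N\asymp n$ and uniformly consistent pilot regressions, we construct Wald intervals that are asymptotically valid uniformly over the biases. Under the conditions of Theorem 2 with $\ell<w$, they are uniformly shorter than the trial-only interval (Theorem 3).
- In the same regime, we find the exact minimax risk for finite normal location mixtures when $\ell>0$ (Theorem 4). We approach the exchangeable bound for sharp-edged bounded errors when $\ell$ is small (Theorem 5).

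## 2. Related Work

**Selective Borrowing**: Combining randomized and historical controls goes back to Pocock (1976). Recent methods screen individual ECs by penalized bias estimates (Gao et al., 2025), conformal $p$-values (Zhu et al., 2025) or influence scores (Yang et al., 2026). They aim to find ECs that are comparable, possibly after calibration. We keep the subject-level bias parameters of Gao et al. but require none of them to vanish.

**Limits of Borrowing**: Kopp-Schneider et al. (2020) rule out power gains under strict type I error control when a uniformly most powerful test exists. Chen et al. (2021) and Armstrong et al. (2025) study an unbiased estimator combined with a biased one, where a bias bound helps at first order only if it is comparable to the standard error. Yao and Yin (2026) allow a finite-dimensional drift plus a functional drift of order $n^{-1/2}$. Shan et al. (2026) obtain gains from information about the density ratio between the sources. Our model has $N$ unknown biases of constant order. The gains are compatible with these earlier limits because they come from the shared error law.

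**Shifts and Deconvolution**: Without covariates, the case $\ell=0$ is the classical two-sample location model (Stein, 1956; Beran, 1974). Mean-shift contamination allows individual shifts, but assumes a known noise family and an unshifted majority (Kotekal and Gao, 2024; Diakonikolas et al., 2026).

Several of our ingredients have precedents. Moment functions free of individual effects are the basis of functional differencing (Bonhomme, 2012). Zeros of transforms are used in blind deconvolution (Lane and Bates, 1987). Normality is the exceptional case in Reiersøl (1950) and Mackey et al. (2018). Coalescing components slow estimation in finite mixtures (Heinrich and Kahn, 2018), and Yang and Ding (2020) combine data sources through control variates. To our knowledge, the thresholds and uniform gains below are new.

Section 3 sets up the problem and Section 4 explains the mechanism. Section 5 gives the thresholds, Section 6 treats inference, and Section 7 works through examples. Section 8 concludes. Proofs are in the Supplementary Material.

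## 3. Preliminaries

### 3.1 Notation and Setup

The RCT consists of $n$ independent copies $(X_i,A_i,Y_i)$, $i\in\mathcal R$, with $Y=AY(1)+(1-A)Y(0)$. The ECs are $(X_j,Y_j)$, $j\in\mathcal E$, and their number is $N=N_n$. The target is the trial ATE, $\tau=\mathbb E\{Y(1)-Y(0)\}$. Let $\mu_0,\mu_1$ be the outcome regressions in the two trial arms.

**Assumption 1 (Randomization).** The treatment $A$ is independent of $(X,Y(0),Y(1))$, and $e_1=\mathbb P(A=1)\in(0,1)$ is known. Both potential outcomes have finite variance. Write $e_0=1-e_1$.

**Assumption 2 (Shared error law and individual biases).**

(a) In the trial, $Y(0)=g(X)+\varepsilon$, where $\varepsilon\sim F$ is independent of $X$. Both $g$ and $F$ are unknown. The variance $\sigma^2$ of $F$ is positive, and $\mathbb E\exp(|\varepsilon|^{1+c})<\infty$ for some $c>0$.

(b) The external covariates are arbitrary fixed values, and
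$$Y_j=g(X_j)+b_j+\varepsilon_j,\qquad j\in\mathcal E,$$
where the $\varepsilon_j$ are i.i.d. from $F$ and independent of the trial.

(c) The $b_j$ are unknown constants with $\max_jb_j-\min_jb_j\le\ell$, for a fixed $\ell\in[0,\infty)$.

The biases may depend on the covariates in any way. Random biases independent of the errors and the trial are covered by conditioning.

For a probability measure $G$, write $M_G(z)=\int e^{zy}\,dG(y)$, $z\in\mathbb C$, and put $M=M_F$. Zeros are counted with multiplicity. The *range* of a measure is the length of the convex hull of its support. Let $\mathcal G_\ell$ be the set of mean-zero probability measures of range at most $\ell$. This set is weakly compact.

### 3.2 Estimation from the Trial Alone

Given working regressions $\hat\mu_0,\hat\mu_1$, define the residual $\tilde Y=Y-\hat\mu_0(X)$. The augmented inverse probability weighting estimator $\hat\tau_{\rm aipw}$ is the trial average of
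$$\hat\phi_i=\hat\mu_1(X_i)-\hat\mu_0(X_i)+\frac{A_i\{Y_i-\hat\mu_1(X_i)\}}{e_1}-\frac{(1-A_i)\tilde Y_i}{e_0}.$$
With consistent working regressions it attains the bound of Hahn (1998),
$$V_{\rm aipw}=V_1+\frac{\sigma^2}{e_0},\qquad V_1=\operatorname{Var}\{\mu_1(X)-\mu_0(X)\}+\frac{\mathbb E\operatorname{Var}\{Y(1)\mid X\}}{e_1}.$$

An estimator can beat this bound at an isolated law by doing worse nearby, so we use worst-case risk. Fix a reference trial law, normalized so that $g=\mu_0$ and $\mathbb E\varepsilon=0$. From now on $F,M,\sigma^2,\mu_0,\mu_1,V_1$ and $V_{\rm aipw}$ refer to this law.

For $\eta\in(0,1)$, let $\mathcal P_\eta$ consist of the trial laws satisfying Assumptions 1 and 2(a) with the following two properties:

- $\sup_x|g(x)-\mu_0(x)|\le\eta$;
- the laws of $X$, of $Y(1)$ given $X$, and of $\varepsilon$ have densities in $[1-\eta,1+\eta]$ relative to their reference versions.

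Define
$$\mathfrak R_n(\eta)=\inf_{\hat\tau}\ \sup\ n\,\mathbb E\{\hat\tau-\tau(P)\}^2,$$
where the supremum is over $P\in\mathcal P_\eta$ and all external covariates and biases allowed by Assumption 2. We say that **the ECs improve on the trial** if
$$\limsup_{n\to\infty}\mathfrak R_n(\eta)<V_{\rm aipw}\quad\text{for some }\eta>0.$$

**Lemma 1.** Under Assumptions 1 and 2, if $N=o(n)$, then $\liminf_n\mathfrak R_n(\eta)\ge V_{\rm aipw}$ for every $\eta$.

Taking $N=0$ shows that neither Assumption 2(a) nor knowledge of the neighborhood helps the trial by itself. Any improvement must come from the ECs.

## 4. Motivation

For each EC,
$$\mathbb E\,e^{z\{Y_j-\mu_0(X_j)\}}=e^{zb_j}M(z).$$
At a zero of $M$, the right side vanishes whatever the value of $b_j$. All ECs therefore carry information about the same points of the complex plane.

The least favorable perturbation for the control mean is the exponential tilt of $F$. Its moment generating function is $M(z+\delta)/M(\delta)$, so the tilt moves every zero by $-\delta$. A horizontal displacement between trial zeros and external zeros thus measures the very error that limits the trial.

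For example, let the error be a Bernoulli($p$) variable, up to centering. One zero is $z=\log\{(1-p)/p\}+\pi i$, and it determines $p$. If $\ell<1$, the numbers $e^{zb_j}$ lie in a sector of angle less than $\pi$ and cannot cancel. The ECs then locate $z$ at rate $N^{-1/2}$.

If $\ell=1$, the biases may themselves be Bernoulli($p$). Changing the two success probabilities to $p+\delta$ and $p-\delta$ alters the law of their sum by order $\delta^2$. Detecting $\delta\asymp n^{-1/2}$ now takes $N\gtrsim n^2$. The next section establishes the general pattern.

## 5. Sample Size Thresholds for Borrowing

### 5.1 Quantifying How Biases Mask the Zeros

Let $\operatorname{ord}_z f$ denote the order of vanishing of $f$ at $z$. Define the *masking index*
$$\kappa(F,\ell)=\sup_{G\in\mathcal G_\ell}\ \min_{z:\,M(z)=0}\operatorname{ord}_z(MM_G),$$
with $\kappa=\infty$ if $M$ has no zeros. It is the multiplicity of the least obscured zero under the worst bias distribution.

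**Lemma 2.** Let $F$ satisfy Assumption 2(a).

(a) If $F$ is not normal, then $\kappa(F,\ell)<\infty$.

(b) Suppose that, for some $d>0$, $M$ has at least $dr/\pi+o(r)$ simple zeros in $|z|\le r$ as $r\to\infty$. Then $\kappa(F,\ell)\le1+\lfloor\ell/d\rfloor$.

### 5.2 Borrowing by Matching Zeros

Calibrate the external residuals by their mean, $Y_j^c=\tilde Y_j-N^{-1}\sum_{j'\in\mathcal E}\tilde Y_{j'}$, and set
$$\hat M_{\mathcal R}(z)=\frac1{ne_0}\sum_{i\in\mathcal R}(1-A_i)e^{z\tilde Y_i},\qquad \hat M_{\mathcal E}(z)=\frac1N\sum_{j\in\mathcal E}e^{zY_j^c}.$$

**Algorithm 1 (Zero-matching estimator).**

*Input:* working regressions, closed discs $D_1,\dots,D_J$, positive integers $m_1,\dots,m_J$, and a step size $\lambda>0$.

*Step 1.* For each $a$, let $T_a$ be the real part of the sum of the zeros of $\hat M_{\mathcal R}$ in $D_a$. Set $T_a=0$ if the trial has no controls.

*Step 2.* For every choice of $m_a$ zeros of $\hat M_{\mathcal E}$ in $D_a$, record the real part of their sum. Call the resulting list $\mathcal L_a$.

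*Step 3.* Let $W_a$ be the average of $\tanh\{\sqrt n(T_a-t)\}$ over $t\in\mathcal L_a$, with $W_a=0$ for an empty list.

*Return:* $\hat\tau_{\rm zm}=\hat\tau_{\rm aipw}-\lambda n^{-1/2}\sum_{a=1}^JW_a$.

The algorithm does not decide which external zeros belong to $F$. Because $\tanh$ is increasing, an incorrect candidate does no harm to first order in $\lambda$, and a correct one helps.

**Theorem 1 (Normal errors are the only exception).** Let Assumptions 1 and 2 hold.

(a) If $F$ is normal, then $\liminf_n\mathfrak R_n(\eta)\ge V_{\rm aipw}$ for every $\eta$ and every sequence $N_n$.

(b) If $F$ is not normal and $\liminf_n N/n^{\kappa(F,\ell)}>0$, then the ECs improve on the trial. The improvement is attained by Algorithm 1 with inputs that do not depend on $n$.

Part (a) is the familiar obstruction from an unknown common shift. The inputs in part (b) depend on the reference law, on $\ell$ and on the growth of $N$. One choice works throughout a fixed neighborhood and for all admissible biases.

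### 5.3 The Sharp Threshold

**Condition 1.** We have $F=H*\mathcal N(0,s^2)$, where $s\ge0$ and $H$ has range $w\in(0,\infty)$. The number of multiple zeros of $M_H$ in $|z|\le r$, counted with multiplicity, is $o(r)$.

The total number of zeros is $wr/\pi+o(r)$, so the second requirement says that almost all zeros are simple. Section 7 verifies it for two-component normal location mixtures, uniform laws and truncated normal laws. The condition concerns only the reference law, and its neighbors need not satisfy it.

**Theorem 2 (Sharp threshold).** Under Assumptions 1 and 2 and Condition 1, the ECs improve on the trial if and only if
$$\liminf_{n\to\infty}\frac{N}{n^{1+\lfloor\ell/w\rfloor}}>0.$$
If this ratio tends to zero, then $\liminf_n\mathfrak R_n(\eta)\ge V_{\rm aipw}$ for every $\eta$.

A pool proportional to the trial therefore suffices when $\ell<w$, even if every EC is biased. The requirement jumps to $n^2$ at $\ell=w$ and to $n^3$ at $\ell=2w$. The lower bound applies to all estimators, including those that select, weight or calibrate the ECs.

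## 6. Improved Estimation and Inference with a Pool of Proportional Size

Throughout this section, Assumptions 1 and 2 hold, $F$ has a density, and $N/(ne_0)\to\rho\in(0,\infty)$. Thus $\rho$ is the limiting number of ECs per trial control. Radii $r$ are always chosen so that $M$ has no zero on $|z|=r$.

### 6.1 Estimation by Contour Integrals

**Algorithm 2 (Contour estimator).**

*Input:* working regressions and a radius $r$.

*Step 1.* Let $K$ be the number of zeros of $\hat M_{\mathcal R}$ in $|z|<r$, and put $\mathbf p(z)=(1,z,\dots,z^{K-1})^\top$. Define the real vector functions
$$\hat{\boldsymbol\psi}(y)=\frac1{2\pi i}\oint_{|z|=r}\frac{\mathbf p(z)e^{zy}}{\hat M_{\mathcal R}(z)}dz,\qquad \hat{\mathbf t}(y)=\frac1{2\pi i}\oint_{|z|=r}\frac{\mathbf p(z)e^{zy}\hat M_{\mathcal E}(z)}{\hat M_{\mathcal R}(z)^2}dz.$$

*Step 2.* Using sample variances within the two sources, find $\hat\theta\in\mathbb R^K$ minimizing
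$$\hat V(\theta)=\widehat{\operatorname{Var}}_{\mathcal R}\Big\{\hat\phi_i+\frac{1-A_i}{e_0}\theta^\top\hat{\mathbf t}(\tilde Y_i)\Big\}+\frac nN\widehat{\operatorname{Var}}_{\mathcal E}\{\theta^\top\hat{\boldsymbol\psi}(Y_j^c)\}.$$

*Return:* $\hat\tau_r=\hat\tau_{\rm aipw}-\hat\theta^\top\mathbf C$ and $\hat V=\hat V(\hat\theta)$, where $\mathbf C=N^{-1}\sum_j\hat{\boldsymbol\psi}(Y_j^c)$. If $K=0$ or an integral is undefined, return the trial-only estimate and its variance estimate.

The algorithm does not use $\ell$. To describe its variance, let $\Psi_r$ be the space of real functions spanned over $\mathbb C$ by
$$y^je^{zy},\qquad |z|<r,\quad 0\le j<\operatorname{ord}_zM.$$
Each $\psi\in\Psi_r$ satisfies $\mathbb E\psi(\varepsilon+b)=0$ for all $b$. For compactly supported $G$, let $B\sim G$ be independent of $\varepsilon$ and put $T_G\psi(y)=\mathbb E\psi(y+B)$. Define
$$v_r(G)=\min_{\psi\in\Psi_r}\Big[\mathbb E\{\varepsilon-T_G\psi(\varepsilon)\}^2+\rho^{-1}\mathbb E\psi(\varepsilon+B)^2\Big],\qquad v(G)=\lim_{r\to\infty}v_r(G).\tag{1}$$
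Let $G_b$ be the centered empirical distribution of the biases.

**Theorem 3 (Uniformly valid inference).** Let the trial follow the reference law. Suppose that $\hat\mu_0,\hat\mu_1$ are independent of the analysis data and consistent in supremum norm.

(a) Uniformly over the external covariates and biases in Assumption 2,
$$\frac{\sqrt n(\hat\tau_r-\tau)}{\hat V^{1/2}}\xrightarrow{d}\mathcal N(0,1),\qquad \hat V-\Big\{V_1+\frac{v_r(G_b)}{e_0}\Big\}\xrightarrow{\mathbb P}0.$$

(b) We have $\sigma^2/(1+\rho)\le v_r(G)\le\sigma^2$. The second inequality is strict if and only if $M_G(z)\ne0$ at some zero $z$ of $M$ with $|z|<r$.

(c) If $\kappa(F,\ell)=1$, then $\max_{G\in\mathcal G_\ell}v_r(G)<\sigma^2$ for all large $r$. This holds in particular under Condition 1 with $\ell<w$.

No convergence rate is required of the working regressions, so they can be fitted on a vanishing fraction of the trial. Their errors act as additional additive biases, which leave the zeros in place.

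Part (b) also covers partially comparable pools. Suppose a fraction $\gamma>1/2$ of the ECs is unbiased and $M$ has a purely imaginary zero $z$ in the disc. Then $|M_{G_b}(z)|\ge2\gamma-1$, and there is a gain without identifying the unbiased ECs.

### 6.2 The Size of the Gain

**Theorem 4 (Exact minimax risk).** Let $F=H*\mathcal N(0,s^2)$, where $s>0$ and $H$ has finite support with at least two points. If $\ell>0$, then
$$\lim_{\eta\downarrow0}\liminf_{n\to\infty}\mathfrak R_n(\eta)=\lim_{\eta\downarrow0}\limsup_{n\to\infty}\mathfrak R_n(\eta)=V_1+\frac1{e_0}\max_{G\in\mathcal G_\ell}v(G).$$

For these errors, the zeros contain all the external information that can be used in the worst case. The risk is approached by Algorithm 2 with a large radius and a truncated correction.

Under exchangeability and a common covariate distribution, the efficiency bound is $V_1+\sigma^2/\{e_0(1+\rho)\}$ (Li et al., 2023; Yang et al., 2026, Lemma 1). The next result approaches this value without exchangeability.

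**Theorem 5 (Nearly exchangeable efficiency).** Suppose $F$ is supported on $[y_-,y_+]$ and, for some $c_0>0$ and all small $t>0$,
$$F[y_-,y_-+t]\ge c_0t^2,\qquad F[y_+-t,y_+]\ge c_0t^2.$$
For every $\alpha>0$ there are $r<\infty$ and $\ell>0$, not depending on $n$, such that
$$\max_{G\in\mathcal G_\ell}v_r(G)\le\frac{\sigma^2}{1+\rho}+\alpha.$$

## 7. Borrowing Behavior in Three Examples

**Example 1 (Two prognostic types).** Let $F=\frac12\mathcal N(-m,1)+\frac12\mathcal N(m,1)$ with $m>0$. Then $M(z)=e^{z^2/2}\cosh(mz)$ has only simple zeros, and Condition 1 holds with $w=2m$.

Suppose $\ell<2m$, and put $t=\pi/(2m)$. For $G\in\mathcal G_\ell$ we have $\omega:=|M_G(it)|\ge\cos(t\ell/2)$. Choose the phase of a sinusoid $\psi$ of frequency $t$ so that $T_G\psi(y)=\omega\sin(ty)$. Then
$$\mathbb E\{\varepsilon\sin(t\varepsilon)\}=me^{-t^2/2},\qquad \mathbb E\psi(\varepsilon+B)^2\le\mathbb E\sin^2(t\varepsilon)=\tfrac12(1+e^{-2t^2}).$$
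Optimizing (1) over multiples of $\psi$ gives, for $r>t$,
$$v_r(G)\le1+m^2-\frac{m^2}{\cosh(t^2)}\cdot\frac{\rho\omega^2}{1+\rho\omega^2}.$$
Take $m=2$, $\ell=2$ and $\rho=10$. The biases may spread over almost $0.9$ error standard deviations, yet $v_r(G)<2.22$, compared with $\sigma^2=5$. The ECs are worth more than doubling the control arm.

**Example 2 (Unequal variances).** Let $F=p\mathcal N(a_1,s_1^2)+(1-p)\mathcal N(a_2,s_2^2)$ with $0<p<1$ and $s_1\ne s_2$. The zeros solve
$$\tfrac12(s_1^2-s_2^2)z^2+(a_1-a_2)z=\log\{(1-p)/p\}+(2j+1)\pi i,\qquad j\in\mathbb Z.$$
They are simple because the critical point of the left side is real. Their number in $|z|\le r$ is of order $r^2$, so $\kappa=1$ for every finite $\ell$ by Lemma 2. By Lemma 1 and Theorem 1, the threshold is $N\asymp n$ however large the spread.

**Example 3 (Bounded errors).** Let $F$ have a continuously differentiable density $f$ on $[y_-,y_+]$, positive at both endpoints. Uniform and truncated normal laws are of this form. With $w=y_+-y_-$, integration by parts gives
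$$ze^{-zy_-}M(z)=f(y_+)e^{zw}-f(y_-)+o(1)$$
as $|\operatorname{Im}z|\to\infty$ in any vertical strip. Rouché's theorem yields at least $wr/\pi-O(1)$ simple zeros in $|z|\le r$. Hence Condition 1 holds with $s=0$, and Theorems 2, 3 and 5 all apply.

## 8. Conclusion

Under a shared light-tailed, non-normal error law, ECs can improve a trial even when none is comparable with the trial controls. Under Condition 1, the required pool size is determined by the integer part of the ratio of the bias spread to the range of the bounded error component.

The shared error law is a substantive assumption, and our guarantees do not cover its failure. The results are asymptotic. For nearly normal errors the zeros are far from the origin, so useful gains may require very large samples. Algorithm 1 establishes attainability but is tuned to a reference law. Open problems include its data-driven tuning, the exact exponent for every non-normal law, and the minimax constants at the higher thresholds.

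# Supplementary Material

## S1. Technical Proofs

We use five classical results.

**(T1)** The moment generating function of a probability measure of finite range $w$ has $wr/\pi+o(r)$ zeros in $|z|\le r$. Titchmarsh (1926) proves this for densities, and convolution with a uniform density gives the general case.

**(T2)** An entire moment generating function of finite order without zeros belongs to a normal or degenerate law. This combines the theorems of Hadamard and Marcinkiewicz (Lukacs, 1970).

**(T3)** Suppose two monic polynomials of degree $p$ have their roots in a fixed bounded set, and their coefficients differ by at most $\delta$. Their roots can then be paired within distance $C\delta^{1/p}$ (Ostrowski, 1966, Appendix A).

**(T4)** Let $H$ be a compactly supported probability measure. Every continuous solution of $\int\psi(y+u)\,dH(u)\equiv0$ is a locally uniform limit of linear combinations of the functions $y^je^{zy}$, $j<\operatorname{ord}_zM_H$ (Schwartz, 1947).

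**(T5)** Let $S$ be entire and a quotient of bounded analytic functions in each of $\operatorname{Re}z>0$ and $\operatorname{Re}z<0$. If $\limsup_{x\to\pm\infty}|x|^{-1}\log|S(x)|\le0$, then $S$ has exponential type zero. This is Krein's theorem with its formula for the type (Rosenblum and Rovnyak, 1994, Chapter 6).

### S1.1 A Lower Bound and the Proof of Lemma 1

**Lemma S1.** Consider a path $g_\delta=\mu_0+c_1\delta$, $dF_\delta=(1+\delta h)\,dF$, where $h$ is bounded and centered. Put $m=c_1+\mathbb E\{\varepsilon h(\varepsilon)\}$. Draw the biases i.i.d. from a law of range at most $\ell$, which may depend on $\delta$.

Suppose the resulting model is regular, possibly after latent variables are revealed. Suppose also that, uniformly on $|\delta|\le L/\sqrt n$ for each fixed $L$,

- one trial control has Fisher information at most $I_1+o(1)$;
- the whole external sample has Fisher information at most $ne_0\{I_0+o(1)\}$.

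Then, for every $\eta$,
$$\liminf_n\mathfrak R_n(\eta)\ge V_1+(2m-I_1-I_0)/e_0.$$

*Proof.* Take bounded functions $s_X(x)$ and $s_1(x,y)$ with $\mathbb Es_X=0$ and $\mathbb E\{s_1(X,Y(1))\mid X\}=0$. At parameter $t$, multiply the law of $X$ by $1+ts_X$, multiply the conditional law of $Y(1)$ by $1+ts_1$, and set $\delta=-t/e_0$. These laws lie in $\mathcal P_\eta$ for small $t$.

The ATE is a polynomial in $t$. Its derivative at zero is
$$\dot\tau=\mathbb E\{(\mu_1-\mu_0)s_X\}+\mathbb E[\{Y(1)-\mu_1\}s_1]+m/e_0.$$
For $|t|\le L/\sqrt n$, the total information is at most $n\{I+o(1)\}$, where
$$I=\mathbb Es_X^2+e_1\mathbb Es_1^2+(I_1+I_0)/e_0.$$

Give $t$ the squared-cosine prior on $[-L/\sqrt n,L/\sqrt n]$, whose information is $\pi^2n/L^2$. Every realization of the biases is admissible, so the minimax risk is at least the Bayes risk. The van Trees inequality (Gill and Levit, 1995) gives
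$$\liminf_n\mathfrak R_n(\eta)\ge\frac{\dot\tau^2}{I+\pi^2/L^2}\ge2\dot\tau-I-\frac{\pi^2}{L^2}.$$
Let $L\to\infty$. Then let $s_X\to\mu_1-\mu_0-\tau$ and $s_1\to\{Y(1)-\mu_1\}/e_1$ in $L^2$. ∎

*Proof of Lemma 1.* Take $c_1=0$ and all biases zero. Then $I_1=\mathbb Eh^2$, and $I_0=0$ because $N=o(n)$. Let $h\to\varepsilon$ in $L^2(F)$. ∎

### S1.2 Proof of Lemma 2

(a) The inequality $|zy|\le|y|^{1+c}+|z|^{1+1/c}$ shows that $M$ is entire of finite order. By (T2) it has a zero $z_0$.

For $G\in\mathcal G_\ell$ we have $M_G(0)=1$ and $|M_G(z)|\le e^{\ell|z|}$. Jensen's formula on $|z|=2|z_0|$ gives $\operatorname{ord}_{z_0}M_G\le2\ell|z_0|/\log2$. This bound does not depend on $G$, so $\kappa<\infty$.

(b) Put $k=\lfloor\ell/d\rfloor$. If $M_G$ vanished to order at least $k+1$ at every simple zero of $M$, then (T1) would give $\ell\ge(k+1)d$, which is false. Thus $\operatorname{ord}_z(MM_G)\le k+1$ at some zero $z$ of $M$. ∎

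### S1.3 Convergent Sequences

We prove uniform statements along sequences, where $n$ may run through a subsequence. Take $P_n\in\mathcal P_{\eta_n}$ with $\eta_n\to0$, with components $g_n$ and $F_n$. Take any admissible external covariates and biases, with $N\to\infty$. Let the working regressions be nonrandom and converge uniformly to $\mu_0,\mu_1$.

Put $d_n=g_n-\hat\mu_0$, so that $\sup|d_n|\to0$. Let $c_j$, $j\in\mathcal E$, be the numbers $b_j+d_n(X_j)$ minus their average, and let $G_n$ be their empirical law. It has mean zero and range at most $\ell+o(1)$. Along a further subsequence, $G_n$ converges weakly to some $G\in\mathcal G_\ell$. We call such a sequence *convergent*.

By a diagonal argument, the limit as $\eta\downarrow0$ of an asymptotic worst-case value over $\mathcal P_\eta$ is attained along some convergent sequence.

Let $\bar\varepsilon=o_{\mathbb P}(1)$ be the mean external error, and define
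$$\tilde M_{\mathcal E}(z)=\frac1N\sum_je^{z(\varepsilon_j+c_j)}=e^{z\bar\varepsilon}\hat M_{\mathcal E}(z),\qquad\Lambda_n(z)=\mathbb E_{P_n}e^{zd_n(X)}.$$
The functions $\tilde M_{\mathcal E}$ and $\hat M_{\mathcal E}$ have the same zeros. Independence of errors and covariates gives the exact factorizations
$$M_{\mathcal R,n}:=\mathbb E\hat M_{\mathcal R}=M_{F_n}\Lambda_n,\qquad M_{\mathcal E,n}:=\mathbb E\tilde M_{\mathcal E}=M_{F_n}M_{G_n}.\tag{S1}$$
Locally uniformly, $M_{F_n}\to M$, $\Lambda_n\to1$ and $M_{G_n}\to M_G$. On every fixed disc,
$$\sup|\hat M_{\mathcal R}-M_{\mathcal R,n}|=O_{\mathbb P}(n^{-1/2}),\qquad\sup|\tilde M_{\mathcal E}-M_{\mathcal E,n}|=O_{\mathbb P}(N^{-1/2}).\tag{S2}$$
Indeed, Cauchy's formula bounds each supremum by an integral over a larger circle, on which the summands have uniformly bounded variances.

The law of $(X,A,AY(1),(1-A)\varepsilon)$ has a density tending uniformly to one relative to the reference law. The trial summands used below are functions of this vector that converge in $L^2$. They therefore satisfy Lindeberg's condition, and their covariances converge.

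In particular, $Z_n=\sqrt n\{\hat\tau_{\rm aipw}-\tau(P_n)\}$ has mean zero and $\mathbb EZ_n^2\to V_{\rm aipw}$. Its limiting influence function is
$$\phi=\mu_1(X)-\mu_0(X)-\tau+A\{Y-\mu_1(X)\}/e_1-(1-A)\varepsilon/e_0.$$

Finally, let $f,\hat f$ be analytic on a closed disc $D$, with $|\hat f-f|<|f|$ on its boundary. They have equally many zeros in $D$. The argument principle and integration by parts give, for $j\ge1$,
$$\sum_{z\in D:\,\hat f(z)=0}z^j-\sum_{z\in D:\,f(z)=0}z^j=-\frac j{2\pi i}\oint_{\partial D}z^{j-1}\log\frac{\hat f(z)}{f(z)}\,dz.\tag{S3}$$

### S1.4 Proof of Theorem 1

(a) In Lemma S1 take $h=0$, $c_1=\sigma^2$ and $b_j=-\sigma^2\delta$. The external law does not depend on $\delta$, so $I_0=0$ for any $N$. Also $m=I_1=\sigma^2$, which gives the claim.

(b) *First, we choose the inputs.* For a zero $z$ of $M$, the set
$$\{G\in\mathcal G_\ell:\operatorname{ord}_z(MM_G)\le\kappa\}$$
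is open, because each derivative of $M_G$ at $z$ is weakly continuous in $G$. These sets cover the compact set $\mathcal G_\ell$, so finitely many zeros $z_1,\dots,z_J$ suffice.

Let $m_a=\operatorname{ord}_{z_a}M$. Let $D_a$ be a closed disc centered at $z_a$ containing no other zero of $M$. Use the reference regressions as working regressions.

Since $|W_a|\le1$,
$$n\mathbb E\{\hat\tau_{\rm zm}-\tau(P)\}^2\le\mathbb EZ_n^2-2\lambda\sum_a\mathbb E(Z_nW_a)+\lambda^2J^2.$$
Define the finite number
$$\Gamma=\lim_{\eta\downarrow0}\liminf_n\ \inf\sum_a\mathbb E(Z_nW_a),$$
where the infimum is over the configurations in the definition of $\mathfrak R_n(\eta)$. It does not depend on $\lambda$. If $\Gamma>0$, the choice $\lambda=\Gamma/J^2$ yields
$$\lim_{\eta\downarrow0}\limsup_n\mathfrak R_n(\eta)\le V_{\rm aipw}-\Gamma^2/J^2.$$
It remains to show that $\Gamma>0$. Fix a convergent sequence along which $\sum_a\mathbb E(Z_nW_a)\to\Gamma$.

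*Second, we analyze the trial zeros.* For large $n$, $M_{F_n}$ has exactly $m_a$ zeros in $D_a$, and they tend to $z_a$. Let $t_{a,n}$ be the real part of their sum. By (S1), they are also the zeros of $M_{\mathcal R,n}$ in $D_a$. Equations (S2) and (S3) give
$$\xi_{a,n}:=\sqrt n(T_a-t_{a,n})=-\sqrt n\operatorname{Re}\frac1{2\pi i}\oint_{\partial D_a}\frac{\hat M_{\mathcal R}-M_{\mathcal R,n}}M\,dz+o_{\mathbb P}(1).$$
The limiting influence function is $-(1-A)\chi_a(\varepsilon)/e_0$, where
$$\chi_a(y)=\operatorname{Re}\frac1{2\pi i}\oint_{\partial D_a}\frac{e^{zy}}{M(z)}\,dz.$$
We have $\mathbb E\chi_a(\varepsilon)=0$, and the argument principle gives
$$\mathbb E\{\varepsilon\chi_a(\varepsilon)\}=\operatorname{Re}\frac1{2\pi i}\oint_{\partial D_a}\frac{M'}M\,dz=m_a.$$
Hence $(Z_n,\xi_{a,n})$ converges in law to a centered normal pair $(Z,\xi_a)$ with covariance $m_a/e_0$.

Put $\gamma_{a,n}(u)=\mathbb E\{Z_n\tanh(\xi_{a,n}+u)\}$. The $Z_n$ are bounded in $L^2$. Therefore $\gamma_{a,n}(u_n)\to\mathbb E\{Z\tanh(\xi_a+u)\}$ whenever $u_n\to u\in[-\infty,\infty]$. It follows that $\gamma_{a,n}$ converges uniformly on $\mathbb R$. Gaussian integration by parts identifies the limit as
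$$\gamma_a(u)=\frac{m_a}{e_0}\,\mathbb E\operatorname{sech}^2(\xi_a+u)>0.$$
The list $\mathcal L_a$ is independent of the trial. Conditioning on it gives
$$\mathbb E(Z_nW_a)=\mathbb E\Big[\frac1{|\mathcal L_a|}\sum_{t\in\mathcal L_a}\gamma_a\{\sqrt n(t_{a,n}-t)\}\Big]+o(1),\tag{S4}$$
where an empty average is zero. In particular, every term $\mathbb E(Z_nW_a)$ is asymptotically nonnegative.

*Third, we analyze the external zeros.* Choose $a$ with $p:=\operatorname{ord}_{z_a}(MM_G)\le\kappa$. Choose a closed disc $D'\subset D_a$, centered at $z_a$, containing no other zero of $MM_G$.

With probability tending to one, $M_{\mathcal E,n}$ and $\tilde M_{\mathcal E}$ each have $p$ zeros in $D'$. By (S2) and (S3), the first $p$ power sums of these zeros differ by $O_{\mathbb P}(N^{-1/2})$. Newton's identities give the same bound for the coefficients of the monic polynomials with these roots. By (T3), the roots can be paired within
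$$O_{\mathbb P}(N^{-1/(2p)})=O_{\mathbb P}(n^{-1/2}).$$

By (S1), the zeros of $M_{\mathcal E,n}$ in $D'$ include the $m_a$ zeros of $M_{F_n}$. Some member of $\mathcal L_a$ is therefore within $O_{\mathbb P}(n^{-1/2})$ of $t_{a,n}$. Also, $\tilde M_{\mathcal E}\to MM_G$ locally uniformly in probability. Rouché's theorem on a disc containing $D_a$ shows that $|\mathcal L_a|\le C_1$ with probability tending to one, for some constant $C_1$.

Thus there is a constant $C_2$ such that, with probability at least $1/2$ for large $n$, the list has at most $C_1$ members and one lies within $C_2/\sqrt n$ of $t_{a,n}$. By (S4),
$$\Gamma\ge\frac1{2C_1}\min_{|u|\le C_2}\gamma_a(u)>0.\qquad∎$$

### S1.5 Proof of Theorem 2

Put $k=\lfloor\ell/w\rfloor$. The functions $M$ and $M_H$ have the same zeros, so $F$ is not normal by (T1). Condition 1, (T1) and Lemma 2(b) give $\kappa\le k+1$. Sufficiency now follows from Theorem 1(b).

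For the lower bound, suppose $N/n^{k+1}\to0$. Write $\varepsilon=U+U'$, with independent $U\sim H$ and $U'\sim\mathcal N(0,s^2)$. Since $H$ is centered, $|U|\le w$.

Define the signed measure $d\nu(u)=u\,dH(u)$. It has total mass zero and satisfies $|\nu|\le wH$. Set
$$H_\delta=H+\delta\nu,\qquad G_\delta=\sum_{j=0}^k(-\delta\nu)^{*j}*H^{*(k-j)},$$
where a zeroth convolution power is the unit mass at zero.

The term $j=0$ is $H^{*k}$. Each term with $j\ge1$ has total mass zero and is dominated in absolute value by $(|\delta|w)^jH^{*k}$. For $|\delta|w\le1/2$, $G_\delta$ is therefore a probability measure of range at most $kw\le\ell$. The convolution telescopes:
$$H_\delta*G_\delta=H^{*(k+1)}-(-\delta\nu)^{*(k+1)}.\tag{S5}$$

Apply Lemma S1 with
$$g_\delta=\mu_0+s^2\delta,\qquad F_\delta=H_\delta*\mathcal N(0,s^2),\qquad b_j=B_j-s^2\delta,\quad B_j\overset{\rm iid}\sim G_\delta.$$
Here $h=\mathbb E(U\mid\varepsilon)$ is bounded, and $m=s^2+\mathbb EU^2=\sigma^2$.

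For a trial control, reveal $U$ and $U'+s^2\delta$. Their joint information is
$$\int\frac{u^2}{1+\delta u}\,dH(u)+s^2\longrightarrow\sigma^2,$$
so we may take $I_1=\sigma^2$.

An external outcome equals $\mu_0(X_j)+(U_j+B_j)+U_j'$. Reveal $U_j+B_j$ and $U_j'$. The law of $U_j'$ does not depend on $\delta$. By (S5), $U_j+B_j$ has density $1-(-\delta)^{k+1}\zeta$ relative to $H^{*(k+1)}$, where $|\zeta|\le w^{k+1}$. Its Fisher information is at most $2(k+1)^2w^{2k+2}\delta^{2k}$.

For $|\delta|\le L/\sqrt n$, the external sample thus has information $O(N/n^k)=o(n)$. Hence $I_0=0$, and Lemma S1 gives $\liminf_n\mathfrak R_n(\eta)\ge V_{\rm aipw}$.

If only $\liminf_nN/n^{k+1}=0$, the same argument along a subsequence gives $\limsup_n\mathfrak R_n(\eta)\ge V_{\rm aipw}$ for every $\eta$. This proves necessity. ∎

### S1.6 Proof of Theorem 3

*First, we identify the limiting functions.* Let $K$ now denote the number of zeros of $M$ in $|z|<r$. The algorithm uses this value with probability tending to one, by Rouché's theorem. The case $K=0$ is immediate, so assume $K\ge1$. For a polynomial $p$ of degree less than $K$, put
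$$\psi_p(y)=\frac1{2\pi i}\oint_{|z|=r}\frac{p(z)e^{zy}}{M(z)}\,dz.$$

By the residue theorem, $\psi_p$ is a combination of the $K$ functions defining $\Psi_r$. If $\psi_p\equiv0$, all principal parts of $p/M$ in the disc vanish. Then $p$ has $K$ zeros, so $p=0$. Real polynomials give real functions. Hence the components of $\boldsymbol\psi=(\psi_1,\psi_z,\dots,\psi_{z^{K-1}})^\top$ form a basis of $\Psi_r$.

These components are real-analytic, and $\varepsilon+B$ has a density. Their Gram matrix under the law of $\varepsilon+B$ is therefore positive definite. The objective in (1) is a strictly convex quadratic in the coefficients of $\psi$, and it depends continuously on $G$. Thus $v_r$ is continuous on $\mathcal G_\ell$.

*Second, we prove (a).* We work along any convergent sequence. By definition,
$$\mathbf C=\frac1{2\pi i}\oint\mathbf p(z)e^{-z\bar\varepsilon}\frac{\tilde M_{\mathcal E}(z)}{\hat M_{\mathcal R}(z)}\,dz.$$
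For large $n$, $M_{G_n}/\Lambda_n$ is analytic on the closed disc. Subtracting it from the ratio does not change the integral. By (S1),
$$\frac{\tilde M_{\mathcal E}}{\hat M_{\mathcal R}}-\frac{M_{G_n}}{\Lambda_n}=\frac{(\tilde M_{\mathcal E}-M_{\mathcal E,n})-(M_{G_n}/\Lambda_n)(\hat M_{\mathcal R}-M_{\mathcal R,n})}{\hat M_{\mathcal R}}.$$
Both differences in the numerator are $O_{\mathbb P}(n^{-1/2})$. All other factors converge uniformly on the circle, in probability. Writing $[\,\cdot\,]_0$ for a variable minus its expectation, we obtain
$$\mathbf C=\frac1N\sum_j[\boldsymbol\psi(\varepsilon_j+c_j)]_0-\frac1n\sum_i\Big[\frac{1-A_i}{e_0}T_G\boldsymbol\psi(\tilde Y_i)\Big]_0+o_{\mathbb P}(n^{-1/2}).$$

The external summands are independent and have bounded fourth moments. Their average covariance tends to $\mathbb E(\boldsymbol\psi\boldsymbol\psi^\top)(\varepsilon+B)$, because $\mathbb E\boldsymbol\psi(\varepsilon+b)=0$ for every $b$.

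Consequently $(Z_n,\sqrt n\mathbf C)$ is asymptotically centered normal. For $\psi=\theta^\top\boldsymbol\psi$, the limiting variance of $Z_n-\sqrt n\,\theta^\top\mathbf C$ is
$$V(\theta)=V_1+\frac1{e_0}\Big[\mathbb E\{\varepsilon-T_G\psi(\varepsilon)\}^2+\rho^{-1}\mathbb E\psi(\varepsilon+B)^2\Big].$$

By (S2), uniformly in $y$,
$$|\hat{\boldsymbol\psi}(y-\bar\varepsilon)-\boldsymbol\psi(y)|+|\hat{\mathbf t}(y)-T_G\boldsymbol\psi(y)|\le o_{\mathbb P}(1)e^{r|y|}.$$
The law of large numbers then shows that the coefficients of $\hat V(\theta)$ converge to those of $V(\theta)$. Strict convexity gives convergence of $\hat\theta$ to the minimizer, and
$$\hat V\xrightarrow{\mathbb P}V_1+v_r(G)/e_0,\qquad\sqrt n\{\hat\tau_r-\tau(P_n)\}\xrightarrow{d}\mathcal N(0,V_1+v_r(G)/e_0).\tag{S6}$$

The limiting variance is positive by part (b), and $G_b\to G$. Every sequence of admissible configurations has a convergent subsequence, so the conclusions in (a) are uniform. For random working regressions, condition on them. With probability tending to one, their errors are bounded by a deterministic sequence tending to zero, and the same argument applies.

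*Finally, we prove (b) and (c).* Taking $\psi=0$ gives $v_r\le\sigma^2$. Jensen's inequality gives $\mathbb E\psi(\varepsilon+B)^2\ge\mathbb E\{T_G\psi(\varepsilon)\}^2$. The lower bound follows from $(x-y)^2+y^2/\rho\ge x^2/(1+\rho)$.

The minimum is below $\sigma^2$ exactly when the linear term of the quadratic is nonzero. That term is determined by
$$\mathbb E\{\varepsilon T_G\psi_p(\varepsilon)\}=\frac1{2\pi i}\oint pM_G\frac{M'}M\,dz=\sum_z(\operatorname{ord}_zM)\,p(z)M_G(z),$$
where the sum is over the distinct zeros in the disc. By polynomial interpolation, it vanishes for all $p$ exactly when $M_G$ vanishes at all these zeros. This proves (b).

If $\kappa=1$, take $r$ large enough to enclose the zeros $z_1,\dots,z_J$ chosen in Section S1.4. Then $v_r(G)<\sigma^2$ for every $G\in\mathcal G_\ell$. Continuity and compactness give (c). ∎

### S1.7 Proof of Theorem 4

*First, we prove the upper bound.* Put $v^*=\lim_r\max_Gv_r(G)$. The sets $\{G\in\mathcal G_\ell:v_r(G)\ge v^*\}$ are nonempty, compact and nested. A point $G^*$ of their intersection satisfies $v(G^*)=v^*=\max_Gv(G)$.

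Run Algorithm 2 with the reference regressions, and truncate $\sqrt n\,\hat\theta^\top\mathbf C$ to $[-L,L]$. Along a convergent sequence, $(Z_n,\sqrt n\,\hat\theta^\top\mathbf C)$ tends to a centered normal pair $(Z,\Xi)$. Here $\Xi$ is an orthogonal projection of $Z$, so $\mathbb E\Xi^2\le V_{\rm aipw}$. By (S6), $\mathbb E(Z-\Xi)^2=V_1+v_r(G)/e_0$.

Since $\mathbb EZ_n^2\to\mathbb EZ^2$ and the truncated correction is bounded, the scaled MSE tends to $\mathbb E(Z-\Xi_L)^2$, where $\Xi_L$ is $\Xi$ truncated. The variance bound shows that $\Xi_L\to\Xi$ in $L^2$, uniformly in $G$. Letting $L\to\infty$ and then $r\to\infty$ gives the upper bound $V_1+v^*/e_0$.

*Second, we reduce to a bias law with a continuous component.* Let $G_0$ be uniform on an interval of length $\ell$ containing the support of $G^*$. For $t\in(0,1)$, put $G=(1-t)G^*+tG_0$.

Suppose $\psi\in\bigcup_r\Psi_r$ has objective at most $\sigma^2$ in (1) at $G$. Then $\int\psi^2\,d(F*G)\le\rho\sigma^2$, and Jensen's inequality gives $\|tT_{G_0}\psi\|_{L^2(F)}^2\le t\rho\sigma^2$. For $\psi^*=(1-t)\psi$,
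$$T_{G^*}\psi^*=T_G\psi-tT_{G_0}\psi,\qquad\int(\psi^*)^2\,d(F*G^*)\le\int\psi^2\,d(F*G).$$
The triangle inequality yields $\sqrt{v^*}\le\sqrt{v(G)}+\sigma\sqrt{t\rho}$. It therefore suffices to prove the lower bound $V_1+v(G)/e_0$ for each $t$.

*Third, we find all functions orthogonal to the bias scores.* Put $Q=F*G$, and let $L_0^2$ denote the centered functions in $L^2$. Let $\mathcal K\subset L_0^2(Q)$ be the orthogonal complement of the functions $\mathbb E\{\beta(B)\mid\varepsilon+B\}$, with $\beta$ bounded and centered. We claim that
$$\mathcal K\subset\overline{\textstyle\bigcup_r\Psi_r}\quad\text{in }L^2(Q).\tag{S7}$$

Let $\psi\in\mathcal K$. Then $\mathbb E\psi(\varepsilon+b)=0$ for $G$-almost every $b$, and hence almost everywhere on an interval. By Fubini's theorem, $\psi$ is square integrable against some normal density of variance $s^2$. By the Cauchy–Schwarz inequality, $b\mapsto\mathbb E\psi(\varepsilon+b)$ is then finite and analytic on $\mathbb R$. It therefore vanishes identically.

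Let $H$ have atoms $u_1<\dots<u_q$ with positive weights $p_1,\dots,p_q$, and put $w=u_q-u_1$. Completeness of the normal location family gives
$$\sum_{a=1}^qp_a\psi(y+u_a)=0\quad\text{for almost every }y.\tag{S8}$$

Set $d=\min(u_2-u_1,u_q-u_{q-1})$. Solving (S8) for its first or last term shows that every locally square integrable solution $f$ obeys
$$\|f\|_{L^2[x_1-d,\,x_2+d]}\le C\|f\|_{L^2[x_1,x_2]}\quad\text{whenever }x_2-x_1\ge w.$$
Iteration gives at most exponential growth of the local norms. Since the density of $Q$ has Gaussian tails, every solution satisfies
$$\|f\|_{L^2(Q)}\le C'\|f\|_{L^2[0,w]}.\tag{S9}$$

Mollifications of $\psi$ are continuous solutions and converge to $\psi$ in $L^2[0,w]$. By (T4), after taking real parts, each is a uniform limit on $[0,w]$ of elements of $\bigcup_r\Psi_r$. Applying (S9) to the differences proves (S7).

*Finally, we compute the bound.* Apply Lemma S1 with $c_1=0$, error law $(1+\delta h)F$ and bias law $(1+\delta\beta)G$, where $h$ and $\beta$ are bounded and centered. The external residual has density $1+\delta S_1+\delta^2S_2$ relative to $Q$, with bounded coefficients and
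$$S_1=\mathbb E\{h(\varepsilon)+\beta(B)\mid\varepsilon+B\}.$$
Thus $I_1=\|h\|^2$ and $I_0=\rho\|S_1\|^2$.

Let $T=T_G:L_0^2(Q)\to L_0^2(F)$. Its adjoint is $T^*h=\mathbb E\{h(\varepsilon)\mid\varepsilon+B\}$. Let $\Pi$ be the projection onto $\mathcal K$. The infimum of $\|S_1\|^2$ over $\beta$ is $\|\Pi T^*h\|^2$. Therefore
$$\liminf_n\mathfrak R_n(\eta)\ge V_1+\frac1{e_0}\big\{2\langle\varepsilon,h\rangle-\|h\|^2-\rho\|\Pi T^*h\|^2\big\}.$$
By continuity, this holds for every $h\in L_0^2(F)$.

Choose $h=(\mathrm{Id}+\rho T\Pi T^*)^{-1}\varepsilon$ and $\psi=\rho\Pi T^*h\in\mathcal K$. Then $h=\varepsilon-T\psi$, and the expression in braces equals
$$\|h\|^2+\rho\|\Pi T^*h\|^2=\|\varepsilon-T\psi\|^2+\rho^{-1}\|\psi\|^2.$$
By (S7), this is at least $v(G)$. ∎

### S1.8 Proof of Theorem 5

We first show that $\bigcup_r\Psi_r$ is dense in $L_0^2(F)$. Let $h\in L_0^2(F)$ be orthogonal to this union. The transform $\int h(y)e^{zy}\,dF(y)$ vanishes at each zero of $M$ to at least the same order. Hence
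$$S(z)=\frac1{M(z)}\int h(y)e^{zy}\,dF(y)$$
is entire, and $S(0)=0$.

Multiplying the numerator and denominator by $e^{-zy_+}$ makes both bounded in the right half-plane. The factor $e^{-zy_-}$ does the same in the left half-plane. For real $x>0$, the Cauchy–Schwarz inequality gives
$$|S(x)|^2\le\frac{\int h^2e^{x(y-y_+)}\,dF}{\int e^{x(y-y_+)}\,dF}.$$
As $x\to\infty$, the numerator tends to zero because $F$ has no atom at $y_+$. The denominator is at least $e^{-1}c_0x^{-2}$. Thus $S(x)=o(x)$, and likewise $S(x)=o(|x|)$ as $x\to-\infty$.

By (T5), $S$ has exponential type zero. The entire function $S(z)/z$ also has type zero and tends to zero along the real axis. Bernstein's inequality shows that it is constant, hence zero. Uniqueness of Laplace transforms gives $h=0$, which proves density.

Now choose $r$ and $\psi\in\Psi_r$ with $\psi$ so close to $\rho\varepsilon/(1+\rho)$ in $L^2(F)$ that
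$$\mathbb E\{\varepsilon-\psi(\varepsilon)\}^2+\rho^{-1}\mathbb E\psi(\varepsilon)^2\le\frac{\sigma^2}{1+\rho}+\frac\alpha2.$$
Every $G\in\mathcal G_\ell$ is supported in $[-\ell,\ell]$, and $\psi$ is uniformly continuous on compact sets. For small enough $\ell>0$, the objective (1) at this $\psi$ differs from the left side by at most $\alpha/2$, uniformly over $\mathcal G_\ell$. This completes the proof. ∎
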